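# Convex Quadratic Bilevel Programs with a Strictly Convex Follower: Global Convergence Rates That Are Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearly constrained convex quadratic bilevel problem whose second level is strictly convex and has $\ell$ constraints, and whose first-level constraints involve only the leader's variable. We assume that bounds $L$, $H$ and $\Lambda$ are given for the gradient and curvature of the leader's objective in the follower's variable and for the follower's multipliers at one optimal solution. We construct a finite branch-and-bound algorithm whose gap after $k$ levels is at most $L\Lambda/(2\sqrt k)+H\Lambda^2/(2k)$, whatever the numbers of variables. It finds an exactly feasible $\epsilon$-optimal solution by solving at most $4(\ell+1)^{\lceil\kappa\rceil}$ convex quadratic programs, where $\kappa=\Lambda^2(L^2/(4\epsilon^2)+H/(2\epsilon))$. Under the strong exponential time hypothesis (SETH), no algorithm improves the exponent $\kappa$ by more than an additive constant when $2H\epsilon\le L^2$. If the leader has a fixed number $m$ of variables and the follower is feasible on a simplex containing the leader's set, a second method needs $O(\epsilon^{-m})$ programs up to logarithmic factors. This exponent is also optimal under SETH.

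**Mathematics subject classification:** 90C26, 90C60

**Key words:** Convex quadratic bilevel programming, Branch-and-bound algorithm, Approximation scheme, Sparse multipliers, Strong exponential time hypothesis

## 1. Introduction

In a bilevel program a leader chooses a vector $t$, and a follower responds with a solution $x$ of an optimization problem that depends on $t$. We are concerned with the problem

$$\min\{f_1(t,x): t\in T\}\tag{P}$$

where $x$ solves

$$\min\{f_2(t,x):=\tfrac12x^TQx+x^T(Pt+q):\ At+Bx+b\le 0\}.\tag{P(t)}$$

Here $T\subset\mathbb R^m$ is a polyhedron, $f_1$ is convex quadratic, $Q\in\mathbb R^{n\times n}$ is symmetric positive definite, and $B\in\mathbb R^{\ell\times n}$.

Muu and Quy [16] solved (P) by simplicial branch-and-bound in the $t$-space. Their theorem states that the upper and lower bounds converge to the optimal value. It gives no rate, and the method is intended for small $m$. Finite methods, exponential in the worst case, are obtained by branching on complementarity [1] or by parametric programming [6]. Polynomial algorithms exist for fixed $n$, in the linear case [5] and in the convex quadratic case [11]. Their degree grows with $n$, and the linear problem is W[P]-complete for this parameter [3]. The linear problem is also NP-hard for $m=1$ [20]. We know of no approximation scheme for (P) in which both $m$ and $n$ are unrestricted.

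In this paper we replace the qualitative theorem of [16] by an explicit rate. The rate depends only on three given constants $L,H,\Lambda$ (Definition 2.1), and such constants exist for every solvable problem. When they are fixed we obtain a polynomial-time additive approximation scheme in all dimensions. Assuming SETH, we show that the rate cannot be improved by any constant factor at comparable cost. The constant $\Lambda$ can be large, so we also treat the setting of [16], where $m$ is small and the follower is feasible on a simplex containing $T$. There we give a method that depends on $\Lambda$ only logarithmically, again with an exponent that is optimal under SETH.

We use Maurey's sampling argument [18], which underlies approximation schemes for games and polynomial systems [2,4,15] and was used in [10] to discard constraints of a convex program. Sampling alone gives an approximate Kuhn–Tucker point. We combine it with a convex majorant of the leader's true cost, which yields exact feasibility and the sharp constant. Other borrowed ideas are credited where they appear.

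## 2. Equivalent Formulation

Constraints on $x$ alone, such as the set $X$ of [16], are included among the $\ell$ inequalities. Inequalities not involving $x$ are moved to $T$, so every row $B_i$ of $B$ is nonzero. We treat $B_i$ as a column vector and assume $\ell\ge1$. An index set is *independent* if the corresponding rows are linearly independent. Put

$$\langle x,z\rangle:=x^TQz,\qquad \|x\|:=\langle x,x\rangle^{1/2},\qquad \|g\|_*:=(g^TQ^{-1}g)^{1/2}.$$

When (P(t)) is feasible, $x(t)$ denotes its unique solution. Let $f_*$ be the optimal value of (P). An *$\epsilon$-optimal solution* is a point $(t,x(t))$ with $t\in T$ and $f_1(t,x(t))\le f_*+\epsilon$. Such a point is also $\epsilon$-optimal in the sense of [16]. Define

$$s(t,x):=-(At+Bx+b),\qquad e(t,x,\lambda):=Qx+Pt+q+B^T\lambda,$$

$$D:=\{(t,x,\lambda):\ t\in T,\ s(t,x)\ge0,\ \lambda\ge0\}.$$

By the Kuhn–Tucker theorem, (P) is equivalent to

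$$\min\{f_1(t,x):\ (t,x,\lambda)\in D,\ e=0,\ \lambda^Ts=0\}.\tag{P1}$$

With $y(t,x):=x+Q^{-1}(Pt+q)$, $G:=A-BQ^{-1}P$ and $h:=b-BQ^{-1}q$, we have

$$s=-(Gt+h+By),\qquad e=Qy+B^T\lambda.\tag{2.1}$$

**DEFINITION 2.1.** Let $L,\Lambda>0$ and $H\ge0$. Problem (P) is *of type* $(L,H,\Lambda)$ if $\nabla^2_{xx}f_1\preceq HQ$ and (P1) has an optimal solution $(t^*,x^*,\lambda^*)$ with

$$\|\nabla_xf_1(t^*,x^*)\|_*\le L,\qquad \sum_{i}\lambda_i^*\|B_i\|_*\le\Lambda .$$

In Sections 2 and 3 we suppose that (P) is of this type. Minimizing $\sum_i\lambda_i\|B_i\|_*$ over the multipliers at $(t^*,x^*)$ is a linear program in standard form. By taking a basic optimal solution, we may assume that

$$J:=\{i:\lambda_i^*>0\}\ \text{ is independent.}$$

We write $y^*:=y(t^*,x^*)$.

**REMARK 2.1.** By (2.1), $\lambda_J^*=(B_JQ^{-1}B_J^T)^{-1}(Gt^*+h)_J$, where $B_J$ consists of the rows in $J$. For rational data and bounded $T$, Cramer's rule therefore gives in advance a valid $\Lambda$ with polynomially many digits. A Slater point can give a much smaller value. If $s_i(t^*,\bar x)\ge\sigma\|B_i\|_*$ for all $i$, with $\sigma>0$, and $\bar y:=y(t^*,\bar x)$, then

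$$\sigma\sum_i\lambda_i^*\|B_i\|_*\le\lambda^{*T}s(t^*,\bar x)=\langle y^*,\bar y-y^*\rangle\le\|\bar y\|^2/4 .$$

The next lemma locates the follower's response. For $\lambda^Ts=0$ it expresses the firm nonexpansiveness of a projection, which is used similarly in screening rules [22].

**LEMMA 2.1.** *If $(t,x,\lambda)\in D$, then $z:=x(t)-x$ satisfies $\|z\|^2+e^Tz\le\lambda^Ts$, where $e$ and $s$ are evaluated at $(t,x,\lambda)$.*

*Proof.* Since $x$ is feasible for (P(t)), we have $(Qx(t)+Pt+q)^Tz\le0$. This says that $(Qz+e-B^T\lambda)^Tz\le0$. Moreover $\lambda^TBz=\lambda^T(s(t,x)-s(t,x(t)))\le\lambda^Ts(t,x)$. □

For $\theta>H/2$ define

$$U_\theta(t,x,\lambda):=\max_{z\in\mathbb R^n}\left\{f_1(t,x+z)-\theta\left(\|z\|^2+e(t,x,\lambda)^Tz\right)\right\}.$$

**LEMMA 2.2.** *The function $U_\theta$ is convex quadratic, and on $D$*

$$f_1(t,x(t))\le U_\theta(t,x,\lambda)+\theta\lambda^Ts,\tag{2.2}$$

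$$U_\theta(t,x,\lambda)\le f_1(t,x)+\frac{\|\nabla_xf_1(t,x)-\theta e\|_*^2}{4\theta-2H}.\tag{2.3}$$

*Proof.* The vector $u:=\nabla_xf_1(t,x)-\theta e$ is affine in $(t,x,\lambda)$, and $2\theta Q-\nabla^2_{xx}f_1\succeq(2\theta-H)Q\succ0$. Maximizing over $z$ gives

$$U_\theta=f_1(t,x)+\tfrac12u^T(2\theta Q-\nabla_{xx}^2f_1)^{-1}u .$$

This proves the first assertion and (2.3). For (2.2), take $z=x(t)-x$ and apply Lemma 2.1. □

## 3. Solution Method

For $\epsilon>0$ put

$$\nu(\epsilon):=\frac{L^2}{4\epsilon^2}+\frac H{2\epsilon},\qquad \kappa(\epsilon):=\Lambda^2\nu(\epsilon),\qquad \theta(\epsilon):=2\epsilon\nu(\epsilon)=\frac{L^2}{2\epsilon}+H,\tag{3.1}$$

and let $\kappa(0):=+\infty$. The positive solution of $\kappa(\epsilon)=k$ is

$$\epsilon_k:=\frac{H\Lambda^2}{4k}+\sqrt{\frac{L^2\Lambda^2}{4k}+\frac{H^2\Lambda^4}{16k^2}}\ \le\ \frac{L\Lambda}{2\sqrt k}+\frac{H\Lambda^2}{2k}.\tag{3.2}$$

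### 3.1. BOUNDING AND BRANCHING

A node is a set $I$ of constraints declared active, and branching adds one index to it. Let

$$D(I):=\{(t,x,\lambda)\in D:\ s_i=0\ (i\in I),\ \lambda_i=0\ (i\notin I)\}.$$

We attach to $I$ three linearly constrained convex quadratic programs:

$$\beta(I):=\inf_{D(I)}f_1,\qquad \alpha(I):=\inf_{D(I)\cap\{e=0\}}f_1,\qquad \gamma_\theta(I):=\inf_{D(I)}U_\theta ,$$

with $\inf\emptyset=+\infty$. Since $\lambda^Ts=0$ on $D(I)$, (P1) and (2.2) show that the last two values are at least $f_*$. They are attained when finite, because a quadratic function bounded below on a nonempty polyhedron attains its infimum [7].

A minimizer for $\alpha(I)$ is feasible for (P1). If $t^I$ is the $t$-part of a minimizer for $\gamma_\theta(I)$, then

$$f_1(t^I,x(t^I))\le\gamma_\theta(I).\tag{3.3}$$

The following lemma shows that a small part of $J$ is enough to make this upper bound accurate.

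**LEMMA 3.1.** *Let $\epsilon>0$, $\theta=\theta(\epsilon)$, and let $k$ be an integer with $\kappa(\epsilon)\le k\le|J|$. Then some $I\subset J$ with $|I|=k$ satisfies $\gamma_\theta(I)\le f_*+\epsilon$.*

*Proof.* Let $\Lambda_0:=\sum_i\lambda_i^*\|B_i\|_*\in(0,\Lambda]$. Draw $k$ indices independently, choosing $i$ with probability $\lambda_i^*\|B_i\|_*/\Lambda_0$. If $i$ is drawn $k_i$ times, set

$$\mu_i:=\frac{\Lambda_0k_i}{k\|B_i\|_*}.$$

Then $\mathbb E\mu=\lambda^*$, and $B^T\mu$ is the average of $k$ independent vectors of dual norm $\Lambda_0$. Hence $e:=e(t^*,x^*,\mu)=B^T(\mu-\lambda^*)$ satisfies

$$\mathbb Ee=0,\qquad \mathbb E\|e\|_*^2\le\Lambda^2/k\le1/\nu(\epsilon).$$

By (3.1), $L^2=2\epsilon(\theta-H)$ and $\theta^2/\nu(\epsilon)=2\epsilon\theta$. The cross term in (2.3) has mean zero, so

$$\mathbb E\,U_\theta(t^*,x^*,\mu)\le f_*+\frac{L^2+\theta^2/\nu(\epsilon)}{4\theta-2H}=f_*+\epsilon .$$

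Fix an outcome with $U_\theta(t^*,x^*,\mu)\le f_*+\epsilon$, and enlarge the support of $\mu$ to a set $I\subset J$ with $k$ elements. Then $(t^*,x^*,\mu)\in D(I)$. □

**ALGORITHM**

*Start.* Choose $\epsilon\ge0$. Set $\Gamma_0:=\{\emptyset\}$, $\alpha_0:=\alpha(\emptyset)$ and $\beta_0:=-\infty$. Throughout, keep the best feasible point found as the incumbent.

*Iteration $k$* $(k=1,2,\dots)$.

1. Form the sets $I=I'\cup\{i\}$, where $I'\in\Gamma_{k-1}$ and $i$ exceeds every element of $I'$. Let $\Gamma_k$ consist of those that are independent and satisfy $\beta(I)<\alpha_{k-1}$.
2. For each $I\in\Gamma_k$ compute $\alpha(I)$, $\gamma(I):=\gamma_{\theta(\epsilon_k)}(I)$ and $x(t^I)$. Let $\alpha_k$ be the least of $\alpha_{k-1}$ and all the values $\alpha(I)$ and $f_1(t^I,x(t^I))$.
3. If $k=\operatorname{rank}B$, set $\beta_k:=\alpha_k$. Otherwise set $\beta_k:=\max\{\beta_{k-1},\beta_k'\}$, where
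$$\beta_k':=\min\Big\{\alpha_k,\ \min_{I\in\Gamma_k}\max\{\beta(I),\gamma(I)-\epsilon_k\}\Big\}.$$
4. If $\alpha_k-\beta_k\le\epsilon$, stop and return the incumbent. Otherwise go to iteration $k+1$.

**CONVERGENCE THEOREM.** *Let (P) be of type $(L,H,\Lambda)$.*

*(i) The sequence $\alpha_k$ is nonincreasing, $\beta_k$ is nondecreasing, and at every iteration*

$$\beta_k\le f_*\le\alpha_k,\qquad \alpha_k-\beta_k\le\epsilon_k\le\frac{L\Lambda}{2\sqrt k}+\frac{H\Lambda^2}{2k}.$$

*(ii) For every $\epsilon\ge0$ the algorithm returns an $\epsilon$-optimal solution after at most*

$$K:=\min\{\operatorname{rank}B,\ \lceil\kappa(\epsilon)\rceil\}$$

*iterations. It solves at most $4(\ell+1)^K$ convex quadratic programs.*

*Proof.* (i) Monotonicity and $f_*\le\alpha_k$ hold by construction. Suppose that $\alpha_k>f_*$. Every $I\subset J$ is independent, and $\beta(I)\le f_*$ because $(t^*,x^*,0)\in D(I)$. By induction on $j\le k$, every subset of $J$ with $j$ elements belongs to $\Gamma_j$. Since $\alpha(J)=f_*<\alpha_k$, it follows that

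$$k<|J|\le\operatorname{rank}B.\tag{3.4}$$

Lemma 3.1 now gives $I\in\Gamma_k$ with $\beta(I)\le f_*$ and $\gamma(I)-\epsilon_k\le f_*$. Thus $\alpha_k$ is finite and $\beta_k'\le f_*$.

If instead $\alpha_k=f_*$, then $\beta_k'\le f_*$ by definition. By (3.4) this is the case when $k=\operatorname{rank}B$. Hence $\beta_k\le f_*$ for all $k$.

Finally, (3.3) gives $\alpha_k\le\gamma(I)$ for every $I\in\Gamma_k$. Therefore $\beta_k\ge\alpha_k-\epsilon_k$.

(ii) The gap is zero at $k=\operatorname{rank}B$, and $\epsilon_k\le\epsilon$ when $k\ge\kappa(\epsilon)$. So the algorithm stops by iteration $K$, and its incumbent is $\epsilon$-optimal by (i). There are at most $(\ell+1)^K$ index sets with at most $K$ elements. Each is formed at most once and requires at most four programs. □

For rational data, let $N$ be the bit length of the input, including the given bounds and $\epsilon$. Rational convex quadratic programs can be solved exactly in polynomial time [13].

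**COROLLARY 3.1.** *For a rational problem of type $(L,H,\Lambda)$ and $\epsilon>0$, an $\epsilon$-optimal solution can be computed in time $O(N^{\kappa(\epsilon)+c})$, where $c$ is an absolute constant.*

*Proof.* The bounds $\beta_k\le f_*$ and $\alpha_k-\beta_k\le\epsilon_k$ used only the inequality $\kappa(\epsilon_k)\le k$. For $k\le\lceil\kappa(\epsilon)\rceil$, the rational numbers $\epsilon\lceil\kappa(\epsilon)\rceil/k$ satisfy it, and the last of them is $\epsilon$. Use them in place of (3.2). □

**REMARK 3.1.** The second level may be an affine variational inequality over the same polyhedron, with operator $\tilde Qx+Pt+q$, provided $Q:=(\tilde Q+\tilde Q^T)/2$ is positive definite. One puts $\tilde Q$ in the definition of $e$. Since $z^T\tilde Qz=\|z\|^2$, the three lemmas and the Convergence Theorem keep their proofs. The point $x(t)$ is found by minimizing $\lambda^Ts$ over $D\cap\{e=0\}$ with $t$ fixed, which is a convex quadratic program.

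### 3.2. A SPECIAL CASE

Suppose, as in [16], that $T$ lies in an $m$-simplex with vertices $v^0,\dots,v^m$ at which the second level is feasible. Choose $R>0$ and $W$ with

$$R\ge\max_j\|y(v^j,x(v^j))\|,\qquad W\ge\Lambda\max_{i,a,j}\frac{|(G(v^a-v^j))_i|}{\|B_i\|_*}.$$

Thus $R$ bounds, at the vertices, the distance between the follower's constrained and unconstrained minimizers. We now keep the equation $e=0$ and majorize $\lambda^Ts$ by parametrizing products, as in multiplicative programming [12]. Compare also the low-rank approximation in [21].

Let $\tau_j(t)$ be the barycentric coordinates of $t$. For $a\in\{0,\dots,m\}$ put $w_j(\lambda):=\lambda^TG(v^a-v^j)$. When $e=0$, (2.1) gives

$$\lambda^Ts=\|y\|^2-\lambda^T(Gv^a+h)+\sum_{j\ne a}\tau_jw_j.\tag{3.5}$$

For positive numbers $\xi_j$ $(j\ne a)$ define the convex quadratic function

$$\Phi_{a,\xi}:=\|y\|^2-\lambda^T(Gv^a+h)+\sum_{j\ne a}\frac{(\xi_j\tau_j+w_j)^2}{4\xi_j}.$$

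On the set $e=0$ we then have

$$\Phi_{a,\xi}=\lambda^Ts+\sum_{j\ne a}\frac{(\xi_j\tau_j-w_j)^2}{4\xi_j}.\tag{3.6}$$

Given $\epsilon>0$, write $\nu=\nu(\epsilon)$ and $\theta=\theta(\epsilon)$, and set

$$d:=\lceil R\sqrt\nu\rceil,\qquad p:=\lceil\log_2(2+16m\nu^2W^2)\rceil,$$

$$\Xi:=\{2^i(1+r/d)/(4\nu):\ i=0,\dots,p-1,\ r=0,\dots,d\}.$$

**THEOREM 3.1.** *Under the assumptions of this subsection, solve the $(m+1)(pd+1)^m$ convex quadratic programs*

$$\min\{U_\theta+\theta\Phi_{a,\xi}:\ (t,x,\lambda)\in D,\ e=0\},\qquad a=0,\dots,m,\quad \xi\in\Xi^m .$$

*If $t$ comes from a minimizer of least value, then $(t,x(t))$ is $\epsilon$-optimal. For rational data and fixed $m$, the running time is $N^{O(1)}(1+R^2\nu)^{m/2}$.*

*Proof.* By (2.2) and (3.6), each objective is at least $f_1(t,x(t))\ge f_*$ on the feasible set. This set contains $(t^*,x^*,\lambda^*)$, so the minima are attained. At that point (2.3) gives $U_\theta\le f_*+\epsilon/2$. Since $\theta=2\epsilon\nu$, it suffices to find $a$ and $\xi$ with $\Phi_{a,\xi}\le1/(4\nu)$ there.

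Choose $a$ maximizing $\lambda^{*T}Gv^a$. Then $0\le w_j\le W$. With $y^a:=y(v^a,x(v^a))$, feasibility at $v^a$ gives

$$\lambda^{*T}(Gv^a+h)\le-\lambda^{*T}By^a=\langle y^*,y^a\rangle .$$

Hence, by (3.5),

$$\sum_{j\neq a}\tau_jw_j\le R\|y^*\|-\|y^*\|^2\le R^2/4.\tag{3.7}$$

Let $\xi_j$ be the least element of $\Xi$ with $\xi_j\tau_j\ge w_j$, or $\max\Xi$ if there is none. We estimate the $j$th summand of (3.6) in three cases.

- If there is no such element, the summand is at most $W^2/(4\max\Xi)\le1/(16m\nu)$.
- If the least such element is $\min\Xi$, the summand is at most $\xi_j\tau_j^2/4\le\tau_j/(16\nu)$.
- Otherwise $w_j\le\xi_j\tau_j\le(1+1/d)w_j$, because consecutive elements of $\Xi$ have ratio at most $1+1/d$. The summand is then at most $w_j^2/(4d^2\xi_j)\le\tau_jw_j/(4d^2)$.

By (3.7) and $\sum_j\tau_j=1$, each case contributes at most $1/(16\nu)$ in total. Thus $\Phi_{a,\xi}\le3/(16\nu)$.

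For the running time, $p$ and the bit lengths of the elements of $\Xi$ are polynomial in $N$. □

No Lipschitz constant of the map $x(\cdot)$ occurs in this bound.

## 4. Lower Complexity Bounds

SETH [8] asserts that for every $\delta>0$ there is a clause length for which satisfiability of formulas in conjunctive normal form with $V$ variables cannot be decided in time $O(2^{(1-\delta)V})$. Algorithms here are deterministic. The formulas below have bounded clause length, and so have polynomially many clauses.

The first reduction uses two known devices: splitting an assignment into parts [17] and creating a gap with an error-correcting code [9]. Its follower is designed to match the estimate of Lemma 3.1.

**THEOREM 4.1.** *Assume SETH. Fix rational $L,\Lambda,\epsilon>0$ and $H\ge0$ with $\kappa:=\kappa(\epsilon)>4$, and put*

$$\underline\kappa:=\begin{cases}\kappa-2&\text{if }2H\epsilon\le L^2,\\(\sqrt\kappa-1)^2&\text{otherwise.}\end{cases}$$

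*For no $\delta>0$ does an algorithm find an $\epsilon$-optimal solution of every rational problem of type $(L,H,\Lambda)$ in time $O(N^{\underline\kappa-\delta})$. This holds even if $T$ is bounded, $x$ is confined to a box, and (P(t)) is feasible for all $t\in T$.*

*Proof.* Let $k:=\lceil\underline\kappa\rceil\ge2$. We may assume $\delta\le1$.

*Choice of constants.* For $0<Y<\Lambda$ define

$$\psi(Y):=(\Lambda^2-Y^2)\Big(\nu(\epsilon)-\Big(\frac1Y-\frac L{2\epsilon}\Big)^2\Big).$$

If $2H\epsilon\le L^2$, take $Y=2\epsilon/L$. Then $\nu(\epsilon)Y^2\le2$, so $Y<\Lambda$ and $\psi(Y)\ge\kappa-2$. Otherwise take $1/Y=L/(2\epsilon)+\kappa^{1/4}/\Lambda$. Then $Y^2\le\Lambda^2/\sqrt\kappa$ and $\psi(Y)\ge(\sqrt\kappa-1)^2$.

By continuity there is a rational $Y\in(0,\Lambda)$ with $\psi(Y)>k-1$. Equivalently,

$$\frac1\epsilon\Big(\frac LY+\frac H2\Big)>\frac1{Y^2}+\frac{k-1}{\Lambda^2-Y^2}.\tag{4.1}$$

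Put

$$\rho:=\frac{Y^2}{\Lambda^2},\qquad\sigma:=\rho\Lambda,\qquad M_r:=\frac{\sigma}{\rho+(1-\rho)/r}\quad(r\ge1).$$

The numbers $M_r$ increase to $\Lambda$, and the right side of (4.1) equals $1/(\sigma(\Lambda-M_{k-1}))$. We can therefore fix $n=2^a\ge k$ such that

$$\Big(\frac LY+\frac H2\Big)\sigma(M_n-M_{k-1})>\epsilon.\tag{4.2}$$

None of these constants depends on the formula.

*The instance.* Let $\mathbb F$ be the field with $n$ elements. After adding fewer than $ak$ dummy variables, split the $V$ Boolean variables into $g=V/(ak)$ groups of size $ak$. Identify the $n^k$ assignments of a group with the polynomials $u$ over $\mathbb F$ of degree less than $k$.

The leader has a variable $t_{c,u}\ge0$ for each group $c$ and polynomial $u$. The set $T$ is defined by $\sum_ut_{c,u}=1$ for every $c$, together with one inequality per clause. It requires the sum of $t_{c,u}$, over the pairs $(c,u)$ that make a literal of the clause true, to be at least $1$.

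For $j\in\mathbb F$ and $w\in\mathbb F^g$ put

$$\Delta_{j,w}(t):=\sum_{c=1}^g\ \sum_{u:\,u(j)\ne w_c}t_{c,u}.$$

The follower has variables $x_j$ $(j\in\mathbb F)$ and minimizes $\frac12x^TQx$ subject to

$$x_j\ge\sigma(1-2k\Delta_{j,w}(t))\qquad(j\in\mathbb F,\ w\in\mathbb F^g),\tag{4.3}$$

where $Q^{-1}=(1-\rho)\,\mathrm{Id}+\rho\mathbf 1\mathbf 1^T$. Every row of $B$ has dual norm $1$. With $\bar x:=\sigma\mathbf 1$, the leader minimizes

$$f_1:=\frac LY\langle\bar x,\bar x-x\rangle+\frac H2\|\bar x-x\|^2 .$$

Note that $Q\bar x=(M_n/n)\mathbf 1$ and $\|\bar x\|^2=\sigma M_n<Y^2$. There are $n2^{V/k}$ constraints (4.3), so $N\le2^{V/k}V^{O(1)}$.

*The follower's response.* Let $t\in T$, $x=x(t)$, $\mu:=Qx$ and $M:=\sum_j\mu_j$. The entry $\mu_j$ is the sum of the multipliers of the constraints on $x_j$, so $\mu\ge0$. If $\mu_j>0$, then $x_j=(1-\rho)\mu_j+\rho M$ is positive and equals one of its lower bounds. Therefore

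$$\mu_j>0\ \Longrightarrow\ x_j\le\sigma\ \text{ and }\ \Delta_{j,w}(t)<\frac1{2k}\ \text{ for some }w.\tag{4.4}$$

Suppose $\mu$ has at most $r$ positive entries, where $1\le r\le n$. By (4.4) and the Cauchy–Schwarz inequality,

$$\sigma M\ge\mu^Tx=\|x\|^2=(1-\rho)\sum_j\mu_j^2+\rho M^2\ge\sigma M^2/M_r .$$

Thus $M\le M_r$. Since $\langle\bar x,x\rangle=\sigma M$, we obtain

$$\langle\bar x,\bar x-x\rangle\ge\sigma(M_n-M_r),$$

$$\|\bar x-x\|^2\ge\sigma(M_n-2M+M^2/M_r)\ge\sigma(M_n-M_r).$$

Consequently

$$f_1(t,x(t))\ge\Big(\frac LY+\frac H2\Big)\sigma(M_n-M_r).\tag{4.5}$$

The case $r=n$ shows that $f_1(t,x(t))\ge0$ and $0\le x_j\le M<\Lambda$ on $T$. In particular, adding the box $[-\Lambda,\Lambda]^n$ to (4.3) does not change the response.

*Satisfiable formulas.* Let $t$ be the incidence vector of a satisfying assignment. Then $t\in T$, and (4.3) reduces to $x\ge\bar x$. Since $Q\bar x>0$, we have $x(t)=\bar x$ and $f_*=0$. At this solution the multipliers sum to $M_n<\Lambda$, and $\|\nabla_xf_1\|_*=L\|\bar x\|/Y\le L$. The problem is therefore of type $(L,H,\Lambda)$.

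*Decoding.* Let $t\in T$ satisfy $f_1(t,x(t))\le\epsilon$. By (4.2) and (4.5), $\mu$ has at least $k$ positive entries. By (4.4) there are distinct $j_1,\dots,j_k$ and words $w^1,\dots,w^k$ with $\Delta_{j_i,w^i}(t)<1/(2k)$.

For each group $c$, let $u^c$ be the unique polynomial of degree less than $k$ with $u^c(j_i)=w^i_c$ for all $i$. Every other polynomial of degree less than $k$ violates one of these equations, so

$$\sum_c\sum_{u\ne u^c}t_{c,u}\le\sum_{i=1}^k\Delta_{j_i,w^i}(t)<\frac12 .$$

Each clause inequality must therefore contain a variable $t_{c,u^c}$. Hence $(u^1,\dots,u^g)$ satisfies the formula, and it is read off as the set of coordinates of $t$ exceeding $1/2$.

Run the supposed algorithm up to its time bound, round its output in this way, and accept if the result is a satisfying assignment. This accepts exactly the satisfiable formulas and takes time $2^{(1-\delta/k)V}V^{O(1)}$. Since $\delta/k$ does not depend on the clause length, SETH is contradicted. □

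**REMARK 4.1.** For $0<\eta<1$ we have $\kappa(\eta\epsilon_k)\ge k/\eta$. Hence, under SETH, there are no constants $\eta<1$ and $c$ such that accuracy $\eta\epsilon_k$ can be reached in time $O(N^{k+c})$ for every $k$. In this sense the constants in the formula for $\epsilon_k$ are best possible.

We turn to Theorem 3.1. Extracting many bits from one parameter by folding is used in [20], and [14] realizes such recursions by strictly convex quadratic programs. To obtain the exact exponent we must also keep $R^2$ within a polynomial factor of $4^K$ when $K$ bits are extracted.

**THEOREM 4.2.** *Assume SETH, and fix $m\ge1$ and $0<\delta<m/2$. No algorithm finds an $\epsilon$-optimal solution of every rational problem covered by Theorem 3.1 in time $N^{O(1)}(1+R^2\nu(\epsilon))^{m/2-\delta}$, even if $f_1$ is linear.*

*Proof.* Take a formula with $M\ge1$ clauses and, after padding, $V=mK$ variables indexed by $(a,i)$, $1\le a\le m$, $1\le i\le K$. Put

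$$\omega:=2+2/K,\qquad\eta:=(\omega-2)/\omega=1/(K+1),\qquad T:=[-1,1]^m .$$

The follower has variables $g_{a,i}$, variables $p^\pm_{a,i}$ for the literals, and variables $u_c$ for the clauses. With $g_{a,0}:=t_a$, its constraints are

$$g_{a,i}\ge\max\{\omega|g_{a,i-1}|-\omega+1,\,-1\},\qquad p_{a,i}^\pm\ge\max\{\pm g_{a,i},0\},$$

$$u_c\ge\max\Big\{\eta-\sum_{\text{literals of }c}p,\ 0\Big\}.$$

These are equivalent to linear inequalities and have the triangular form $x_j\ge\phi_j(t,x_1,\dots,x_{j-1})$. Let $\bar x(t)$ satisfy all of them with equality. For $t\in T$ its entries lie in $[-1,1]$.

Up to a constant, the follower minimizes $\frac12\sum_jQ_{jj}(x_j+2K+1)^2$. The weight $Q_{jj}$ is $1$ for $u_c$, is $\omega M$ for $p^\pm_{a,i}$, and is $W_i$ for $g_{a,i}$, where

$$W_{K+1}:=0,\qquad W_i:=\omega^2(W_{i+1}+2M).$$

We claim that $x(t)=\bar x(t)$ on $T$. Let $c_{ji}$ be the Lipschitz constant of $\phi_j$ in $x_i$. The weights satisfy $Q_{ii}\ge\omega\sum_jc_{ji}Q_{jj}$. The follower's gradient $\pi$ at $\bar x(t)$ satisfies $2KQ_{jj}\le\pi_j\le(2K+2)Q_{jj}$, and hence

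$$\pi_i\ge2\sum_jc_{ji}\pi_j .$$

For feasible $x$, the difference $z=x-\bar x(t)$ satisfies $z_j\ge-\sum_ic_{ji}|z_i|$, and therefore $z_j\ge|z_j|-2\sum_ic_{ji}|z_i|$. It follows that $\pi^Tz\ge0$, which proves the claim.

Let $f_1:=\sum_cu_c$ and $\epsilon:=\eta/2$. If $f_1(t,x(t))<\eta$, every clause has a literal with $p>0$, so the signs of the $g_{a,i}$ give a satisfying assignment. Conversely, let signs $\sigma_{a,i}$ describe a satisfying assignment, and put $\sigma_{a,0}:=1$. Define

$$g_{a,K}:=\sigma_{a,K},\qquad g_{a,i-1}:=\sigma_{a,i-1}(g_{a,i}+\omega-1)/\omega .$$

All these numbers have modulus in $[\eta,1]$. They are the follower's response to $t_a=g_{a,0}$, so $f_*=0$. An $\epsilon$-optimal solution therefore decides satisfiability.

It remains to estimate the constants. An optimal solution exists because $\bar x$ is continuous. We may take $H=0$, $L=M$, and $\Lambda$ from Remark 2.1. Thus $N$ and $\nu(\epsilon)$ are polynomial in $V$.

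The simplex $\{t:t\ge-\mathbf 1,\ \sum_at_a\le m\}$ contains $T$. At each of its vertices $v$, the feasible point $\bar x(v)$ satisfies

$$|g_{a,i}|,\ p^\pm_{a,i}\le2m\omega^i,\qquad 0\le u_c\le1 .$$

Also $W_i\le2MK\omega^{2(K-i+1)}$ and $\omega^{2K}\le8\cdot4^K$. Hence

$$\|y(v,x(v))\|^2\le\sum_jQ_{jj}(\bar x_j(v)+2K+1)^2\le4^KV^{O(1)},$$

and we may choose $R^2\le4^KV^{O(1)}$. The supposed algorithm would decide satisfiability in time $2^{(1-2\delta/m)V}V^{O(1)}$, contrary to SETH. □

## 5. Illustrative Examples

**EXAMPLE 1.** Consider a version of the oligopoly model of [16] with differentiated products. Firm $j$ produces $x_j\in[0,\xi_j]$ and earns $a_j(t)-\sum_ib'_{ji}x_i$ per unit, where $a_j$ is affine. The firms share material constraints $\sum_jb_{ij}x_j\le b_i$. The normalized equilibrium with equal weights [19] solves the variational inequality with operator $\tilde Qx-a(t)$, where $\tilde Q=(b'_{ji})+\operatorname{diag}(b'_{jj})$.

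Suppose that $z^T\tilde Qz\ge z^Tz$ for all $z$, that $|a_j(t)|\le\bar a$ on $T$, and that $0\le b_{ij}\le1$ and $b_i\ge cn$, with $\bar a,c>0$. A regulator minimizes $f_0(t)+\frac1n\sum_jd_jx_j$, where $f_0$ is convex quadratic and $|d_j|\le1$.

Assume that at some optimal solution no output equals $0$ or $\xi_j$. Then only material constraints carry multipliers, and

$$cn\sum_i\lambda_i^*\le a(t^*)^Tx^*-x^{*T}\tilde Qx^*\le n\bar a^2/4 .$$

We may take $L=n^{-1/2}$, $H=0$ and $\Lambda=\sqrt n\,\bar a^2/(4c)$. By Remark 3.1,

$$\alpha_k-\beta_k\le\frac{\bar a^2}{8c\sqrt k}$$

for any numbers of firms, materials and control parameters.

**EXAMPLE 2.** In Example 1 of [16] the leader minimizes $x_1^2+x_2^2+t^2-4t$ over $0\le t\le2$. The response is $x(t)=(\max\{0,(3t-1)/2\},0)$, so

$$t^*=11/13,\qquad x^*=(10/13,0),\qquad f_*=-27/13 .$$

Only the constraint $x_2\ge0$ is active. By (3.4), the incumbent is exactly optimal after the first iteration, and with $\epsilon=0$ the algorithm stops by the second.

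## 6. Conclusions

We have given a finite branch-and-bound method for (P) whose rate depends only on the given bounds $L$, $H$ and $\Lambda$. Under SETH and for $2H\epsilon\le L^2$, the best exponent of the running time is $\Lambda^2(L^2/(4\epsilon^2)+H/(2\epsilon))$ up to an additive absolute constant. For fixed $m$, with the follower feasible on a simplex containing $T$, the best exponent of $1/\epsilon$ is $m$ under the same hypothesis. These are worst-case results, and we have not tested the methods numerically. They do not cover a singular matrix $Q$ or first-level constraints involving $x$.
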